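# Uniform Termination Bounds and Rigidity for Boundary Ehrenpreis–Palamodov Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary Ehrenpreis–Palamodov Gaussian processes (B-EPGPs) build each basis function by closing one frequency under the walls of a polyhedral domain. This closure can be infinite. We ask how large it can be when it is finite, and for how many equations it is finite. We treat noncharacteristic walls in every dimension. For any system with equidimensional characteristic variety, the size of a finite generic closure is bounded in terms of the number of variables, the degree of the variety, and the degree of the coefficient field. For single equations, the size depends only on the principal part restricted to the span of the normals. These restricted principal parts are rigid: their normalized coefficients are algebraic integers, and only finitely many occur for each dimension, order, and field degree.

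## 1 Introduction

Linear PDEs with constant coefficients are solved by exponentials $e^{x\cdot z}$ whose frequency $z$ lies on the characteristic variety. Gaussian process priors made from these functions satisfy the equation exactly [12]. Huang, Härkönen, Lange-Hegermann and Raiță [13] introduced B-EPGP to satisfy boundary conditions exactly as well.

On a polyhedral domain, B-EPGP starts from one frequency and repeatedly adds all frequencies that some wall cannot distinguish from those already present. This is step (i') of [13, Section 3.2], where it is noted that the step need not terminate. For the heat and wave equations each wall contributes one mirror image, so termination is a question about finite reflection groups. For an equation of order $d$, each wall contributes the $d$ roots of a polynomial, and in general no group of linear maps produces them.

We ask what remains of the theory of finite reflection groups in this setting. Can a terminating run be arbitrarily long? Can terminating equations vary in continuous families? For noncharacteristic walls, our contributions are:

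1. We bound the number of frequencies in a terminating run uniformly, for systems in any dimension and any number of walls (Theorem 3.1).
2. We show that for a single equation this number is determined by the principal part on the span of the normals (Theorem 3.3).
3. We prove that these principal parts are integral and rigid (Theorem 3.4), and that finitely many occur once the runs for pairs of walls are bounded (Theorem 3.5).

## 2 Frequency Sets from the Characteristic Variety

Let $V\subset\mathbb C^n$ be the characteristic variety of a system. We assume that all its components have the same positive dimension, and write $d$ for its degree. Let $\nu_1,\dots,\nu_k$ be the normals of the walls. Parallel walls are counted once, so no two $\nu_i$ are proportional. Complex normals are allowed.

Two exponentials are proportional on the $i$-th wall exactly when their frequencies differ by a multiple of $\nu_i$. The *fiber* of $z\in V$ for this wall is therefore
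$$F_i(z)=V\cap(z+\mathbb C\nu_i).$$
Step (i') computes the smallest set $S(z)$ that contains $z$ and all fibers of its own points. We call $S(z)$ the *class* of $z$. The positions of the walls and the boundary operators enter only afterwards, when B-EPGP chooses the weights of the exponentials.

Throughout, the walls are **noncharacteristic**: the point $[0:\nu_i]$ does not lie on the projective closure of $V$. The projection $\pi_i:V\to\mathbb C^n/\mathbb C\nu_i$ is then finite, and its fibers have at most $d$ points.

Let $K\subset\mathbb C$ be a finitely generated field over which $V$ and the normals are defined, and put
$$D=[K\cap\overline{\mathbb Q}:\mathbb Q].$$
Thus $D=1$ for rational coefficients, even in the presence of algebraically independent parameters.

A point $z\in V$ is *generic* if $K(z)$ has transcendence degree $\dim V$ over $K$. Almost every point is generic. Since the $\pi_i$ are finite, the class of a generic point consists of generic points. The group $\operatorname{Aut}(\mathbb C/\overline K)$ preserves fibers and is transitive on the generic points of each component. Hence $|S(z)|$ is the same for all generic points of one component.

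We say that the problem **terminates** if all generic classes are finite. Its **count** $N$ is then the largest size of a generic class. Neither notion changes when $K$ is enlarged.

## 3 Termination for Polyhedral Boundaries

### 3.1 A uniform bound for systems

**Theorem 3.1.** *There is a constant $C(n,d,D)$ such that every terminating problem has $N\le C(n,d,D)$.*

So a run from a generic frequency of an irreducible variety either stops with at most $C(n,d,D)$ frequencies or never stops. The constant is independent of the size of the coefficients and of the number of walls.

The proof is in Appendices A and B. Averaging over fibers defines linear operators on finite dimensional spaces of functions on $V$, and the traces of their products determine $N$. Termination leaves finitely many values for each trace. By Hilbert's basis theorem, finitely many traces determine all the others.

**Example 3.2 (Heat and wave equations).** Let $V$ be given by $\tau=\xi\cdot\xi$ or $\tau^2=\xi\cdot\xi$, with walls parallel to the time axis. A fiber consists of a frequency and its mirror image, so $N$ is the order of the group generated by the reflections. A wedge of angle $\pi/m$ has $N=2m$. The dependence on $D$ in Theorem 3.1 is therefore necessary.

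### 3.2 Rigidity for single equations

Now let $V=\{A=0\}$, where $A$ is squarefree of degree $d\ge2$, and let $k\ge2$. This includes square systems with nonzero determinant, through the squarefree part of the determinant. Write $A_d$ for the principal part of $A$, and put
$$U=\operatorname{span}(\nu_1,\dots,\nu_k),\qquad r=\dim U,\qquad a=A_d|_U .$$
The noncharacteristic condition reads $a(\nu_i)\ne0$. Rescaling a normal does not change its fibers, so we normalize $a(\nu_i)=1$.

**Theorem 3.3.** *If the problem for $A$ terminates, then $a$ is squarefree, and the problem for $a$ on $U$ terminates with the same count.*

Lower order terms can thus destroy termination, but they cannot change a finite count. To describe the possible $a$, define the *Gram form*
$$G(t_1,\dots,t_k)=a(t_1\nu_1+\dots+t_k\nu_k).$$
In Example 3.2 it is $\sum t_i^2+\sum_{i<j}2\cos\theta_{ij}\,t_it_j$, where the $\theta_{ij}$ are the angles between the normals. We call the problem obtained by keeping only two walls a *wedge*.

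**Theorem 3.4.** *Suppose that every wedge terminates with count at most $q$. Then all coefficients of $G$ are algebraic integers, and $G$ belongs to a finite set $\mathcal G(k,d,q)$ that can be computed from $k,d,q$. Whenever all wedges terminate, one may take $q=2d\,(d!\,D)^2$.*

Here $D$ refers to a field of definition before the normals are rescaled.

**Theorem 3.5.** *Fix $r,d,q$. Consider all terminating problems with these $r$ and $d$ whose wedges have count at most $q$. Then $k\le(q+1)^{2r}$, and only finitely many tuples $(U,a,\nu_1,\dots,\nu_k)$ occur up to linear isomorphism. Consequently $N\le C'(r,d,q)$.*

The last bound involves neither $n$ nor the field. Combined with the value of $q$ in Theorem 3.4, the theorem leaves finitely many restricted principal parts for each $r,d,D$. Theorems 3.3–3.5 are proved in Appendix C.

## 4 Related Approaches to Finite Orbits

For two walls, the classes are orbits of a correspondence on a curve. Fried [9] related their finiteness to the existence of multiples of the form $f(x)-g(y)$. Bellaïche [1] developed the theory of such finite correspondences, including their trace operators. Piene and Shapiro [15] study their quotients and note that the degrees alone cannot bound the orbit size.

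The closest result is due to Buchacher, Kauers and Pogudin [5]. They decide whether a bivariate polynomial has a separated polynomial multiple, by reducing to its leading part and to roots of unity. The two-wall case of Theorem 3.3, Lemma C.2, and the resulting value of $q$ are essentially theirs. We include proofs because they are short.

For coordinate walls, $S(z)$ is the orbit used to count lattice walks [3]. See [2, 4] for its Galois theory and its invariants, and [11] for a uniform bound for planar walks with small steps. The walls there are usually characteristic. The bounds we know for multivalued fibers concern curves, whereas our theorems hold in every dimension. We know of no earlier form of the rigidity in Theorems 3.4 and 3.5 for three or more walls and $d\ge3$.

Our models are classical. Minkowski and Schur bounded finite linear groups over number fields (see [16]), Burnside [6] bounded linear groups through their traces, and Coxeter [7] described reflection groups by Gram matrices. Deducing rigidity from integrality is familiar from Epstein's work on postcritically finite polynomials [8].

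## 5 Comparison on Examples

The first example shows that the theorems cover more than reflection groups.

**Example 5.1 (Divided differences).** Let $r,d\ge2$, and let $p$ be any monic polynomial of degree $d+r-1$. Let $A=p[z_1,\dots,z_r]$ be its divided difference, with the coordinate hyperplanes as walls.

Fix generic values of all coordinates except $z_i$, and let $\rho$ be the polynomial of degree at most $r-2$ that agrees with $p$ at them. Then
$$A=\frac{(p-\rho)(z_i)}{\prod_{j\ne i}(z_i-z_j)}.$$
The map from the fixed coordinates to $\rho$ is finite-to-one, so $\rho$ is generic and $p-\rho$ has $d+r-1$ distinct roots.

A generic point of $V$ is thus an ordered $r$-tuple of distinct roots of $p-\rho$. A move within a fiber replaces one entry by an unused root. As $d\ge2$, an unused root always exists and every tuple is reached. Therefore
$$N=d(d+1)\cdots(d+r-1).$$
The lower order terms vary continuously with $p$. The Gram form is always the sum of all monomials of degree $d$.

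**Example 5.2 (Elasticity, Stokes flow, plates).** In at least two space dimensions, the reduced characteristic polynomials are
$$(\tau^2-c_1^2\,\xi\cdot\xi)(\tau^2-c_2^2\,\xi\cdot\xi),\qquad(\xi\cdot\xi)(\tau-\xi\cdot\xi),\qquad\tau^2+(\xi\cdot\xi)^2,$$
with $c_1>c_2>0$. For walls parallel to the time axis, $a$ is a multiple of $(\xi\cdot\xi)^2$. By Theorem 3.3, step (i') never terminates once two walls are not parallel. Special boundary conditions may still admit finite sums that use only part of each fiber.

**Example 5.3 (Wedges do not suffice).** Let
$$A=z_1^2+z_2^2+z_3^2-z_1z_2-z_1z_3-z_2z_3,$$
with coordinate walls. Each pair of walls gives two reflections generating $S_3$, so every wedge terminates. The full problem does not, by Lemma C.3, because $A$ is invariant under translation by $(1,1,1)$.

## 6 Summary

For noncharacteristic walls, terminating runs of B-EPGP have uniformly bounded size. For single equations they come from finitely many restricted principal parts in each dimension, order, and field degree.

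The constants $C$ and $C'$ are not effective. The list $\mathcal G(k,d,q)$ is computable, but we give no procedure for deciding which of its members terminate. Characteristic walls and varieties of mixed dimension are not covered.

## A Averaging over fibers

We first reduce to cones. Replace $V$ by the cone in $\mathbb C^{n+1}$ over its projective closure, and $\nu_i$ by $(0,\nu_i)$. The class of a generic point $z_0(1,z)$ is $z_0(1,S(z))$. Termination, the count, the degree, and the form $a$ are unchanged. **In all appendices, $V$ is a cone** of dimension $s$, and $\nu_i\notin V$.

Let $R=\bigoplus_{e\ge0}R_e$ be the normalization of $\mathbb C[V]$, that is, its integral closure in its total ring of fractions. Elements of $R$ can be evaluated at generic points. The ring $R$ is finite over $\mathbb C[V]$, and
$$\sum_{e\le J}\dim R_e\sim \frac{d\,J^s}{s!}\qquad(J\to\infty).\tag{1}$$

For $f\in R$ and generic $z$, define
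$$(E_if)(z)=\frac1{|F_i(z)|}\sum_{z'\in F_i(z)}f(z').$$
Over each component of $\pi_i(V)$, this is the trace of $f$ divided by the degree of $\pi_i$. Since $\pi_i$ is finite, $f$ and its trace are integral over $\mathbb C[\pi_i(V)]$. Hence $E_i$ maps $R_e$ to itself. Put
$$Q=\frac1k\sum_iE_i,\qquad I=\{f\in R: E_if=f\text{ for all }i\}.$$
The graded subalgebra $I$ consists of the functions that are constant on every generic class.

**Lemma A.1.** *Suppose that the problem terminates.*

*(a) Each $R_e$ has a Hermitian inner product for which all $E_i$ are orthogonal projections. The eigenvalues of $(d!)^\ell E_{i_1}\cdots E_{i_\ell}$ on $R_e$ are algebraic integers, all of whose conjugates have modulus at most $(d!)^\ell$.*

*(b) As $\ell\to\infty$, the operators $Q^\ell$ converge on $R_e$ to a projection onto $I_e$, given by averaging over classes. In particular, $\dim I_e=\lim_\ell\operatorname{tr}(Q^\ell|R_e)$.*

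*(c) Suppose that all generic classes have size $N$. For every linear form $\lambda$, the coefficients of*
$$\chi_\lambda(X;z)=\prod_{z'\in S(z)}(X-\lambda(z'))$$
*are homogeneous elements of $I$ of degree at most $N$. Moreover,*
$$\sum_{e\le J}\dim I_e\sim\frac{d\,J^s}{N\,s!}.\tag{2}$$

*Proof.* Generic points are Zariski dense and $R_e$ is finite dimensional. So there is a finite union $Z$ of generic classes such that restriction embeds $R_e$ in $\mathbb C^Z$. Give $R_e$ the induced inner product.

On $\mathbb C^Z$, averaging over the fibers of one wall is an orthogonal projection, and $d!$ times its matrix has integer entries. A product of $\ell$ such integer matrices has norm at most $(d!)^\ell$. Its eigenvalues are algebraic integers, and their conjugates are again eigenvalues. As $R_e$ is an invariant subspace, (a) follows.

On $\mathbb C^Z$, the operator $Q$ is a positive semidefinite contraction. Its fixed vectors are the common fixed vectors of the $E_i$, which are the functions constant on classes. Its powers converge to the orthogonal projection onto these functions, and the limit preserves $R_e$. Since $Z$ can contain any given generic class, this proves (b).

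For (c), applying (b) to the powers of $\lambda$ shows that their sums over classes belong to $I$. Newton's identities give the claim about $\chi_\lambda$. Every linear form is therefore integral over $I$, so $R$ is finite over $I$. By the Artin–Tate lemma, $I$ is finitely generated. The map $\operatorname{Spec}R\to\operatorname{Spec}I$ is finite and surjective, and all components on both sides have dimension $s$.

Enlarge $K$ so that this map is defined over $K$. The preimage of a generic point consists of generic points of $V$ and is a union of classes. It is a single class, because the polynomials $\chi_\lambda(X;z)$ determine $S(z)$. The rings are reduced and of characteristic zero, so $R$ has rank $N$ over every component of $\operatorname{Spec}I$. The leading term of a cumulative Hilbert function depends only on these ranks. Thus (1) implies (2). ∎

## B Proof of the uniform bound

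A cone of pure dimension and degree $d$ is the common zero set of the forms of degree $d$ that vanish on it [14]. If the cone is defined over $K$, this space of forms has a basis over $K$.

Fix $n,s,d,k$. Each problem over $K$ is then described by a $K$-point $b$ of a fixed affine space, listing $\binom{n+d-1}{d}$ forms of degree $d$ and $k$ normals. Let $B$ be the set of $b$ for which the zero set $V_b$ has pure dimension $s$ and degree $d$, and contains none of the normals. This set is constructible over $\mathbb Q$. For a word $w=i_1\cdots i_\ell$, put
$$t_{e,w}(b)=\operatorname{tr}(E_{i_1}\cdots E_{i_\ell}\mid R_e).$$
This number is defined whether or not the problem terminates.

**Lemma B.1.** *The set $B$ is a finite union of affine varieties over $\mathbb Q$, on each of which every $\dim R_e$ is constant and every $t_{e,w}$ is a regular function defined over $\mathbb Q$.*

*Proof.* Let $B_0\subset B$ be an integral affine variety over $\mathbb Q$, with coordinate ring $\mathcal O$. By Noetherian induction, it suffices to treat a nonempty open subset of $B_0$. We may therefore invert finitely many nonzero elements of $\mathcal O$.

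Over the fraction field of $\mathcal O$, form the reduced cone, its normalization $\mathcal R$, the normalizations $\mathcal S_i\subset\mathcal R$ of its projections, and the $\mathcal S_i$-linear averaging maps $\mathcal R\to\mathcal S_i$. Choose nonzerodivisors $h_i\in\mathcal S_i$ such that $\mathcal R[1/h_i]$ is finite étale over $\mathcal S_i[1/h_i]$. These data are finitely presented. After shrinking $B_0$, they extend over $\mathcal O$, compatibly with the gradings.

In characteristic zero, reduced and normal algebras of finite type remain so under field extension. These properties of geometric fibers are constructible, as are dimension, dominance and birationality [10, §9]. After shrinking again, the specializations at every $b\in B_0(\mathbb C)$ are the normalizations of $V_b$ and of its projections, and the $h_i$ remain nonzerodivisors. Traces of finite étale algebras commute with base change. So the specialized averaging map agrees with $E_i$ after inverting $h_i$, and hence equals $E_i$.

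By generic freeness [10, §6.9], one further shrinking makes $\mathcal R$ a free $\mathcal O$-module. All its graded pieces are then finitely generated projective modules at once. Their ranks are constant, and traces of their endomorphisms lie in $\mathcal O$ and commute with specialization. ∎

*Proof of Theorem 3.1.* Choose a generic class of size $N$, and replace $V$ by the union of the components that it meets. Every generic point of this union is conjugate over $\overline K$ to a point of the chosen class. Its class therefore lies in the union and has size $N$. The union is defined over an extension of $K$ of degree at most $d!$, which replaces $D$ by at most $d!\,D$. We may thus assume that all generic classes have size $N>1$. We also discard every wall whose generic fibers are all single points.

**Step 1: a bound for fixed $k$.** Consider one of the varieties $B_0$ of Lemma B.1. The functions
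$$t_{e,w}(b)-t_{e,w}(b')$$
generate an ideal in the Noetherian ring $\mathbb Q[B_0\times B_0]$, so finitely many of them generate it. Hence there is a finite list of traces, depending only on $B_0$, such that two points agreeing on this list agree on all traces.

Let $b\in B_0(K)$ terminate, and let $w$ have length $\ell$. By Lemma A.1(a), the number $(d!)^\ell t_{e,w}(b)$ is an algebraic integer whose conjugates have modulus at most $(d!)^\ell\dim R_e$. It lies in $K$, so its degree is at most $D$. Only finitely many algebraic integers satisfy these bounds.

The finite list of traces therefore takes finitely many values on all the terminating problems under consideration, even as $K$ varies. Each value determines all traces. By Lemma A.1(b) it determines every $\dim I_e$, and by (2) it determines $N$. Thus $N$ is bounded in terms of $n,d,D,k$.

**Step 2: a bound for $k$.** The operators $E_i$ are pairwise distinct on $R_1$. Indeed, suppose that $E_i=E_j$ there, with $i\ne j$. Then $E_i$ fixes the linear forms vanishing at $\nu_i$ and those vanishing at $\nu_j$, which together span all linear forms. The generic fibers of wall $i$ would be single points, and we discarded such walls.

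By Lemma B.1 for two walls, $\dim R_1$ is bounded in terms of $n$ and $d$. As in Step 1, the numbers
$$\operatorname{tr}\big((E_i-E_j)^2\mid R_1\big)$$
belong to a finite set depending only on $n,d,D$. By Lemma A.1(a), they are the squared Hilbert–Schmidt distances between distinct orthogonal projections. These distances thus have a uniform positive lower bound. The orthogonal projections of a space of bounded dimension form a compact set, so $k$ is bounded in terms of $n,d,D$. ∎

## C Proofs for single equations

Let $A$ be a squarefree form of degree $d$ with $A(\nu_i)=1$. We use two observations.

First, every line in the direction $\nu_i$ meets every component of $V$. All generic classes therefore have the same size.

Second, $\pi_i(V)$ is the whole space $\mathbb C^n/\mathbb C\nu_i$, which is normal. So every element of $E_i(R)$, and in particular of $I$, is the restriction of a polynomial that is constant along $\nu_i$.

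### C.1 Reduction to the principal part

Write $z=(z',z'')$ with $U=\{z''=0\}$, and put
$$A_\varepsilon(z',z'')=A(z',\varepsilon z'').$$
Then $A_0=a(z')$, and $A_\varepsilon(\nu_i)=1$ for all $\varepsilon$. For $\varepsilon\ne0$, the form $A_\varepsilon$ is equivalent to $A$ by a linear map fixing all normals.

**Lemma C.1.** *If some subset of the walls terminates for $A$ with count $N$, then for this subset every class on $\{A_0=0\}$ has at most $N$ points.*

*Proof.* The polynomial $x\mapsto A_\varepsilon(z+x\nu_i)$ is monic of degree $d$, so its roots vary continuously with $(\varepsilon,z)$. Suppose that finite chains of fibers lead from a zero $z$ of $A_0$ to $N+1$ distinct points. For small $\varepsilon\neq0$, there is a generic zero of $A_\varepsilon$ close to $z$. By continuity, nearby chains lead from it to $N+1$ distinct points. This contradicts the equivalence of $A_\varepsilon$ and $A$. ∎

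**Lemma C.2.** *Suppose that the wedge $(i,j)$ terminates with count at most $q$. Then $A$ divides a nonzero form $f-g$ of degree at most $q$, where $f$ is constant along $\nu_i$ and $g$ is constant along $\nu_j$. Moreover,*
$$A(x\nu_i+y\nu_j)=\prod_{\mu=1}^d(x-\alpha_\mu y),\tag{3}$$
*where the $\alpha_\mu$ are distinct roots of unity.*

*Proof.* Use coordinates $z=x\nu_i+y\nu_j+w$, with $w$ in a complement of the plane of the two normals. Apply Lemma A.1(c) to the wedge. Each coefficient of $\chi_y$ agrees on $V$ both with a form $f(y,w)$ and with a form $g(x,w)$, of the same degree at most $q$.

The coordinates $y,w$ are algebraically independent on $V$, and $y$ is a root of $\chi_y$. So for some coefficient, $f$ depends on $y$. Then $f-g$ is nonzero and vanishes on $V$, and hence is divisible by $A$.

Compare the parts of highest degree in $(x,y)$. We find that $A(x\nu_i+y\nu_j)$ divides a nonzero polynomial $\beta(w)y^e-\gamma(w)x^e$. Since neither $x$ nor $y$ divides the left side of (3), both $\beta$ and $\gamma$ are nonzero. Specializing $w$ shows that the $\alpha_\mu$ are distinct and that their ratios are roots of unity. Their product is $\pm1$ because $A(\nu_j)=1$, so they are roots of unity themselves. ∎

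*Proof of Theorem 3.3.* Every wedge terminates. By (3), the restriction of $a$ to a plane is squarefree of degree $d$, so $a$ is squarefree. By Lemma C.1, the problem for $A_0$ terminates.

For a form $f\in\mathbb C[z]_e$, consider
$$\frac1d\sum_{x\,:\,A_\varepsilon(z+x\nu_i)=0}f(z+x\nu_i),$$
with roots counted by multiplicity. By the theorem on symmetric polynomials, this defines an operator on $\mathbb C[z]_e$ whose matrix is polynomial in $\varepsilon$. It annihilates multiples of $A_\varepsilon$ and induces $E_i$ on $(\mathbb C[z]/(A_\varepsilon))_e$. Nonempty products of these operators therefore have the same trace on both spaces.

For $\varepsilon\ne0$, the operators are simultaneously conjugate to those for $A$. Their traces are thus constant in $\varepsilon$, including at $\varepsilon=0$. The space $(\mathbb C[z]/(A_\varepsilon))_e$ contains $I_e$, so by Lemma A.1(b) the trace of $Q^\ell$ on it tends to $\dim I_e$. Hence $\dim I_e$ is the same for $A$ and $A_0$, and (2) shows that their counts agree. Finally, $\{A_0=0\}$ is a cylinder over $\{a=0\}\subset U$ and has the same count. ∎

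### C.2 Integrality and rigidity

*Proof of Theorem 3.4.* Let $\mathcal G(k,d,q)$ be the set of forms of degree $d$ in $t_1,\dots,t_k$ with two properties:

- every $t_i^d$ has coefficient $1$;
- for all $i\ne j$, the form has a nonzero multiple $H_{ij}$ of degree at most $q$ in which no monomial is divisible by $t_it_j$.

**The Gram form belongs to this set.** By (3), $a$ is squarefree. By Lemma C.1, its wedges terminate with count at most $q$. Apply Lemma C.2 to $a$, and pull $f-g$ back along the surjection $t\mapsto\sum t_l\nu_l$. The result is a nonzero multiple of $G$. It is the difference of a polynomial without $t_i$ and a polynomial without $t_j$, as required.

**Every member $G$ of the set has integral coefficients.** Let $|\cdot|$ be a nonarchimedean absolute value on $\mathbb C$. For $\rho\in(0,\infty)^k$, give a term $c\,t^\gamma$ the size $|c|\rho^\gamma$. For a dense set of $\rho$, each of the finitely many polynomials $G$ and $H_{ij}/G$ has a unique largest term. By the ultrametric inequality, the product of the two largest terms is the largest term of $H_{ij}$.

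So the largest term of $G$ is divisible by no $t_it_j$ with $i\ne j$. It must be some $t_l^d$, with coefficient $1$. Every term $c\,t^\gamma$ of $G$ therefore satisfies
$$|c|\rho^\gamma\le\max_l\rho_l^d .$$
Letting $\rho\to(1,\dots,1)$ gives $|c|\le1$. If $c$ were not an algebraic integer, some nonarchimedean absolute value on $\mathbb Q(c)$ would have $|c|>1$, and it would extend to $\mathbb C$. Hence $c$ is an algebraic integer.

**The set is finite and computable.** The existence of $H_{ij}$ means that a matrix, whose entries are zero or coefficients of $G$, has a nonzero kernel. So $\mathcal G(k,d,q)$ is an algebraic set with explicit equations over $\mathbb Q$. We have just shown that it is countable. It is therefore finite, and elimination computes it.

**The value of $q$.** By Theorem 3.3 for the wedge $(i,j)$, its count equals that of the binary form (3). Let $\Gamma$ be the group generated by the ratios of the $\alpha_\mu$, and let $m=|\Gamma|$. For $y\ne0$, the class of $(\alpha_1y,y)$ is
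$$\{(\alpha_\mu y',y'):\ y'\in\Gamma y,\ 1\le\mu\le d\},$$
so the count is $dm$.

The ratios do not change when the normals are rescaled. They thus lie in an extension of $K$ of degree at most $d!$, which then contains a primitive $m$-th root of unity. Euler's function satisfies $\sqrt{m/2}\le\varphi(m)\le d!\,D$. This gives $dm\le2d\,(d!\,D)^2$. ∎

### C.3 Finiteness

**Lemma C.3.** *Suppose that the problem for $a$ on $U$ terminates and that its wedges have count at most $q$. Then $a$ is invariant under no nonzero translation of $U$, and $k\le(q+1)^{2r}$.*

*Proof.* Since $a$ is squarefree of degree at least two, the dual space $U^*$ embeds in $R_1$. Let $p_i(z)$ be minus the mean of the roots of $x\mapsto a(z+x\nu_i)$. This is a linear form with $p_i(\nu_i)=1$, and
$$E_i\lambda=\lambda-\lambda(\nu_i)\,p_i\qquad(\lambda\in U^*).$$
By Lemma A.1(a), $E_i$ is an orthogonal projection. The orthogonal complement of $p_i$ in $U^*$ is therefore $\{\lambda:\lambda(\nu_i)=0\}$. As the normals span $U$, the $p_i$ span $U^*$.

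If $a(z+u)=a(z)$ for all $z$, then $p_i(u)=p_i(0)=0$ for every $i$. Hence $u=0$.

Now let $v_i$ be the unit vector along $p_i$, and fix $i\ne j$. Computing the trace of $(1-E_i)(1-E_j)$ on $U^*$ and using (3), we obtain
$$|\langle v_i,v_j\rangle|^2=p_i(\nu_j)\,p_j(\nu_i)=\Big|\frac1d\sum_\mu\alpha_\mu\Big|^2 .$$
The $\alpha_\mu$ are distinct points of the unit circle whose ratios lie in a group of order $m\le q$. Their mutual distances are thus at least $4/q$, and
$$\|v_i-v_j\|^2\ \ge\ 1-|\langle v_i,v_j\rangle|^2=\frac1{d^2}\sum_{\mu<\mu'}|\alpha_\mu-\alpha_{\mu'}|^2\ \ge\ \frac4{q^2}.$$
The open balls of radius $1/q$ around the $v_i$ are disjoint and lie in a ball of radius $1+1/q$ in $U^*\cong\mathbb R^{2r}$. Comparing volumes gives $k\le(q+1)^{2r}$. ∎

*Proof of Theorem 3.5.* By Theorem 3.3 and Lemma C.1, the form $a$ satisfies the hypotheses of Lemma C.3. So $k\le(q+1)^{2r}$, and Theorem 3.4 leaves finitely many Gram forms.

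Let $L:\mathbb C^k\to U$ be the surjection $t\mapsto\sum t_i\nu_i$, so that $G=a\circ L$. By Lemma C.3,
$$\ker L=\{u\in\mathbb C^k: G(t+u)=G(t)\text{ for all }t\}.$$
Thus $G$ determines the space $U\cong\mathbb C^k/\ker L$, the form $a$, and the normals, which are the images of the coordinate vectors. Only finitely many tuples $(U,a,\nu_1,\dots,\nu_k)$ occur. By Theorem 3.3, each of them determines $N$. ∎
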